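# Sparse Activity from Low Entropy: A Short Proof for Threshold Circuits

Claude

*Autonomous unpublished manuscript*

**Uchizawa, Douglas, and Maass showed that a polynomial size threshold circuit with entropy $O(\log n)$ can be replaced by a polynomial size threshold circuit in which only $O(\log n)$ gates fire. Their proof translates the circuit into a decision tree, rearranges the tree in one way for the worst case and in another for the average case, and translates it back. We give a direct proof with one construction for both cases. Whenever a gate of the given circuit divides a set of inputs, we build a gate for the less probable part only. The other part is obtained by subtraction, which later threshold gates can perform at no cost.**

**The proof is self-contained and applies, like the original, to feedforward circuits with unrestricted weights on any finite input domain. It gives all the size, depth, and entropy bounds of the original theorem. In the average case it also halves the size bound and lowers the energy bound by 1.**

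## 1 Introduction

Spikes are metabolically expensive, and only a small fraction of cortical neurons can be active at once (Lennie, 2003). This led Uchizawa, Douglas, and Maass (2006), cited below as UDM, to measure the energy of a threshold circuit by the number of gates that output 1. Their main theorem says that a circuit with few different states can be rebuilt as a small circuit with low energy.

Their proof uses six lemmas. The circuit is unfolded into a threshold decision tree (Gröger & Turán, 1991), which is then pruned. For the worst case, the rank of the tree is bounded and subtrees are exchanged until no path turns right more often than the rank. For the average case, subtrees are exchanged by a second rule, which has its own inductive analysis. Finally, the paths of the tree are encoded in the weights of a circuit, with separate treatment of the accepting leaves in the two cases. Later work reuses this machinery (Dinesh, Otiv, & Sarma, 2020; Uchizawa & Abe, 2023), and we know of no other proof.

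We replace these transformations by one invariant: *the indicator of every set of inputs that we need is an affine combination of gates that have already been built.* A threshold gate can absorb such a combination into its weights. Hence most of these sets need no gate of their own, and recognizing them consumes no energy.

Several elementary ingredients come from earlier work. UDM already freeze the outputs of earlier gates, negate gates on a finite domain, and silence gates with a large weight. The preference for the less probable outcome and the entropy inequality behind it are in their lemma 6. That inequality is the classical bound of prediction error by half the entropy (Hellman & Raviv, 1970; see also Haussler, Kearns, & Schapire, 1994). Our worst-case count is the familiar halving argument (see Littlestone, 1988), and working only on the smaller half of a split goes back at least to Hopcroft (1971). Our contribution is the invariant and the shorter proof that it permits.

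Section 2 fixes notation, and section 3 contains the complete proof. Section 4 recovers the decision tree version used in later work. Section 5 compares the two proofs.

## 2 Definitions

Inputs $X$ range over a finite nonempty set $D\subseteq\mathbb R^n$, the main case being $D=\{0,1\}^n$. Put $\operatorname{sign}(z)=1$ for $z\ge 0$ and $\operatorname{sign}(z)=0$ otherwise. A *threshold circuit* $C$ is a sequence of gates $g_1,\dots,g_m$. Each gate applies sign to a real affine function of $X$ and of the outputs of earlier gates, and $g_m$ is the output gate. The *size* of $C$ is $m$, and its *depth* is the largest number of gates on a directed path. A gate *fires* on $X$ if it outputs 1.

For a distribution $Q$ on $D$, the worst-case and the average *energy complexity* of $C$ are¹

$$EC_{\max}(C)=\max_{X\in D}\sum_{i=1}^m g_i(X),\qquad EC_Q(C)=E_{X\sim Q}\Big[\sum_{i=1}^m g_i(X)\Big].$$

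The *state* of $C$ on $X$ is $(g_1(X),\dots,g_m(X))$. Grouping the inputs by their state partitions $D$ into nonempty *state classes*. If there are $N$ of them, the *entropies* of $C$ are

$$H_{\max}(C)=\log N,\qquad H_Q(C)=\sum_{\text{state classes }B}Q(B)\log\frac1{Q(B)}\ \le\ H_{\max}(C).$$

Logarithms have base 2, and terms with $Q(B)=0$ are 0. We write $\mathbf 1_B$ for the indicator function of a set $B\subseteq D$.

¹ UDM print the maximum over $X\in\mathbb R^n$. Their proof requires it to be taken over the domain of the computed function, since the weight in their lemma 4 does not silence a gate on unbounded inputs. Their remark 3 accordingly restricts the results to finite domains.

## 3 Direct Construction of Circuits with Sparse Activity

**Theorem 1.** *Let $D\subseteq\mathbb R^n$ be finite, and let $C$ be a threshold circuit that computes $f:D\to\{0,1\}$. Then $f$ is computed by a threshold circuit $C'$ with*

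$$EC_{\max}(C')\le H_{\max}(C)+1, \tag{3.1}$$

*and, for each distribution $Q$ on $D$, by a threshold circuit $C''$ with*

$$EC_Q(C'')\le \frac{H_Q(C)}{2}+1. \tag{3.2}$$

*Both circuits have size $2^{H_{\max}(C)}$, depth at most $size(C)+1$, and the same state classes as $C$, hence the same entropies. In particular, if $H_{\max}(C)=O(\log n)$, then both have polynomial size, and both energy bounds are $O(\log n)$.*

**Remark 1.** This contains theorem 1 of UDM together with the extensions in their remarks 1 and 3. For $C''$ they obtain size at most $2^{H_{\max}(C)+1}$ and energy at most $H_Q(C)/2+2$.

**Proof of Theorem 1.** Let $C$ have gates $g_1,\dots,g_m$ and $N$ state classes, and fix a distribution $Q$. We refine a partition of $D$ in $m$ rounds, starting from the single block $D$:

> In round $i$, every block $B$ on which $g_i$ is not constant is *split* according to the value of $g_i$. Name the two parts $S$ and $L$ so that $Q(S)\le Q(L)$, and call $S$ the *light part*.

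After round $i$, two inputs share a block exactly when $g_1,\dots,g_i$ agree on them. So the final blocks are the state classes, and there are $N-1$ splits in all. Lemma 1 builds a circuit from the light parts, and lemma 2 counts how many of its gates fire.

**Lemma 1.** *There is a threshold circuit $C_Q$ of depth at most $m+1$ that consists of one gate computing $\mathbf 1_S$ for each light part $S$, and an output gate computing $f$. It has the same state classes as $C$.*

**Proof.** We add one gate per split and maintain the following invariant:

> The indicator of every block is an affine combination of the gates built so far.

At the start this holds because $\mathbf 1_D=1$.

Suppose that $B$ is split into $S$ and $L$ in round $i$. Since $g_1,\dots,g_{i-1}$ are constant on $B$, there is an affine function $\lambda$ of $X$ alone with $g_i=\operatorname{sign}(\lambda)$ on $B$. If $g_i=1$ on $S$, put $\ell=\lambda$. Otherwise put $\ell=-\lambda-\varepsilon$, where $\varepsilon=\min_S(-\lambda)>0$. In both cases $\ell\ge0$ on $S$ and $\ell<0$ on $L$. For any $K>\max_D\ell$ we therefore have, on all of $D$,

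$$\mathbf 1_S=\operatorname{sign}\big(\ell-K(1-\mathbf 1_B)\big),\qquad \mathbf 1_L=\mathbf 1_B-\mathbf 1_S. \tag{3.3}$$

By the invariant, $\mathbf 1_B$ is an affine combination of gates from earlier rounds. So the first formula defines a single threshold gate, of depth at most $i$. We add this gate, and the second formula restores the invariant.

At the end, $f=g_m$ is a sum of indicators of blocks, and hence an affine combination of the gates built. Thus $\operatorname{sign}(f-1)=f$ is one more threshold gate, which we take as the output.

Every gate of $C_Q$ is constant on each final block. Conversely, by the invariant, the gate outputs determine the final block of the input. So the state classes of $C_Q$ are the final blocks. ∎

**Lemma 2.** *Let $k(X)$ be the number of light parts that contain $X$, and let $B_X$ be the state class of $X$. Then*

$$Q(B_X)\le 2^{-k(X)}\quad\text{for all }X\in D,\qquad\text{and}\qquad E_{X\sim Q}[k(X)]\le \frac{H_Q(C)}2 .$$

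**Proof.** The probability of the block containing $X$ starts at 1 and never increases. It drops to at most half its value whenever $X$ falls into a light part. This gives the first claim.

The entropy $\sum_B Q(B)\log(1/Q(B))$ of the partition starts at 0 and ends at $H_Q(C)$. Consider a split with $p=Q(S)\le q=Q(L)$. If $p=0$, the entropy does not change. Otherwise it increases by

$$p\log\Big(1+\frac qp\Big)+q\log\Big(1+\frac pq\Big)\ \ge\ p+q\cdot\frac pq\ =\ 2p,$$

because $q/p\ge1$ and, by concavity, $\log(1+t)\ge t$ for $0\le t\le1$. Summing over all splits gives $H_Q(C)\ge 2\sum_S Q(S)=2E[k(X)]$. ∎

The circuit $C_Q$ has $N$ gates, of which at most $k(X)+1$ fire on $X$. Hence $C''=C_Q$ satisfies equation 3.2. For equation 3.1, take $C'=C_U$, where $U$ is any distribution that gives each state class probability $1/N$. Then lemma 2 gives $k(X)\le\log N$ for every $X$. This proves theorem 1. ∎

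**Remark 2.** As an illustration, let $|X|$ be the number of 1's in $X\in\{0,1\}^n$. The usual circuit for PARITY has gates $g_i=\operatorname{sign}(|X|-i)$ for $i=1,\dots,n$, followed by an output gate. Under $U$, round $i\le n$ splits off the light part $\{X:|X|=i-1\}$, and equation 3.3 with $K=n$ gives the gate

$$h_i=\operatorname{sign}\Big(i-1-|X|-n\sum_{j<i}h_j\Big).$$

At most one $h_i$ fires on any input. The remaining class $\{X:|X|=n\}$ has no gate, and the output gate reads its indicator as $1-\sum_i h_i$.

## 4 On the Simulation of Decision Trees

Later papers often use the result of UDM in a form that concerns trees. This form follows from the same argument. A *threshold decision tree* is a binary tree whose internal nodes branch on tests $\operatorname{sign}(\lambda(X))$ with $\lambda$ affine, and whose leaves carry the output 0 or 1.

**Theorem 2.** *Let $D\subseteq\mathbb R^n$ be finite. If $f:D\to\{0,1\}$ is computed by a threshold decision tree with $N$ leaves and at most $d$ tests on any path, then $f$ is computed by a threshold circuit of size at most $N$ and depth at most $d+1$ with $EC_{\max}\le\log N+1$.*

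**Proof.** In round $i\le d$, split each block by the $i$th test that its inputs meet, provided this test exists and is not constant on the block. The final blocks are the nonempty sets of inputs that reach a common leaf. There are at most $N$ of them, and $f$ is constant on each. Choose the light parts with respect to a distribution that makes the final blocks equally likely. Each split is made by an affine test, so equation 3.3 and the halving argument of lemma 2 apply unchanged. ∎

## 5 Discussion

The successive splits in section 3 can of course be drawn as a tree, and the light parts correspond to the right turns in lemma 6 of UDM. The saving is that this tree never has to be treated as a model of computation, rearranged, or translated. Three parts of the original proof disappear.

First, the worst case needs no construction of its own. The rank of a tree, its logarithmic bound, and the rearrangement by cost (lemmas 2 and 3 of UDM) are replaced by the choice $Q=U$.

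Second, there is no encoding of paths. Lemma 5 of UDM connects each gate to all its ancestors, with weights and a threshold correction that depend on the turns taken. Here the required weights arise from the identity $\mathbf 1_L=\mathbf 1_B-\mathbf 1_S$.

Third, accepting leaves need no special treatment. UDM use an OR gate for the output, so each accepting leaf has to be signaled by a gate that fires. This forces a further normalization of the tree in the worst case and extra gates in the average case. Our output gate reads every state class by subtraction, whether or not the class has a gate. This is the source of the improved constants for $C''$.
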